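# Sample Reconstruction from Quantized Multi-kernel Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed online multi-kernel learning, a node broadcasts quantized random-feature gradients in place of its raw sample. We ask how precisely one broadcast reveals that sample. Consider $P$ Gaussian kernels with $D$ frequencies each in dimension $d$, and let $I$ be the information that a quantized sine–cosine pair carries about a uniform phase. We give a nearly geometric dictionary and a decoder, linear-time in the size of the frequency matrix, whose squared error shrinks per kernel by any factor below $1+2ID/d$. As $D/d\to0$, this meets the information-theoretic limit over all dictionaries and decoders. For $D\ge d$ and fixed $P$, a factor of order $D/d$ per kernel is essentially optimal in polynomial time under a standard lattice assumption, although exhaustive search does far better. Thus narrow kernels alone hide a sample computationally, while a rich dictionary makes almost all the information in the broadcast efficiently decodable.**

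***Index Terms*—Multi-kernel learning, quantization, gradient inversion, approximate message passing**

## I. Introduction

Gradients are exchanged in distributed learning partly to save bits and partly to keep data local. In the quantized online multi-kernel learning (OMKL) scheme of Shen, Karimi-Bidhendi and Jafarkhani [1], a node maps its sample to random Fourier features [2] for each of $P$ kernels. It then broadcasts the $P$ gradients through the randomized quantizer of [3]. The length of this message is compared in [1] with the length of the raw sample. We ask how much of the raw sample the message contains, and whether a listener can extract it efficiently. The dictionary is central to this question, because it measures the same point periodically at several scales.

Gradient inversion has been studied mainly for neural networks [4, 5, 6], where the goal is recovery itself rather than precision per transmitted symbol. The closest results come from quantization theory. Boufounos [7] showed that $n$ dithered periodic one-bit measurements determine every signal in the unit ball to within roughly $2^{-n/(2d)}$, without an efficient decoder. A coarse-to-fine version, decoded by a hierarchy of convex programs, appears in [8]. In [9], an error of $\exp(-\Omega(n/d))$ is reached efficiently, using adaptive thresholds and with an unspecified constant in the exponent. Message passing is applied to non-monotone quantizers in [10]. On the negative side, the continuous learning with errors (CLWE) problem [11, 12] makes noisy periodic measurements at a single fine scale hard to invert [13]. To our knowledge, no efficient decoder was known to attain the optimal exponent from non-adaptive periodic measurements in Gaussian directions, and no hardness result covered arbitrary mixtures of coarse and fine scales.

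In this paper, we supply both for the message of [1]. We first construct a dictionary and an efficient decoder whose squared error decays in $P$ at any rate slower than $(1+2ID/d)^{-P}$. We then show that no dictionary and no decoder improves on the exponent in $\exp(-2IDP/d)$, so the construction is asymptotically optimal for small $D/d$. Finally, for $D\ge d$ and fixed $P$, we show under CLWE that the best squared error attainable in polynomial time is $(d/D)^P$, up to a factor $d^{\epsilon}$.

The decoder combines the coarse-to-fine idea of [8] with generalized approximate message passing [14]. Geometric bandwidths play the role that exponentially decaying powers play in sparse superposition codes [15, 16]. The key observation is that, summed over a geometric dictionary, the Fisher informations that drive message passing recover the mutual information of the quantizer.

Section II describes the broadcast as a channel. Section III presents the decoder, Section IV states the guarantees, and Section V concludes. Proofs are in the appendices.

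## II. Preliminaries

### A. The broadcast as a phase channel

Kernel $p$ is Gaussian with bandwidth $\sigma_p$. Its public frequencies $\mathbf v_{p,1},\dots,\mathbf v_{p,D}$ are drawn from $\mathcal N(\mathbf 0,\sigma_p^{-2}\mathbf I_d)$, independently of each other, of the other kernels, and of the sample $\mathbf x$. The feature vector $\mathbf z_p(\mathbf x)$ lists $\sin(\mathbf v_{p,i}^\top\mathbf x)/\sqrt D$ and $\cos(\mathbf v_{p,i}^\top\mathbf x)/\sqrt D$, so it has unit norm. The gradient of the cost is $c_p\mathbf z_p(\mathbf x)$ for a scalar $c_p$.

Let $\mathrm{rnd}(t):=\lfloor t+U\rfloor$, where $U$ is uniform on $[0,1)$ and drawn afresh at each use. The $M$-level quantizer of [1, Eq. (14)] has the same law as $(c_p/M)\,\mathrm{rnd}(M\mathbf z_p(\mathbf x))$, applied entrywise. With $\mu:=M/\sqrt D$ and $\mathrm j:=\sqrt{-1}$, collect each sine–cosine pair into the symbol

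$$Y_{p,i}:=\mu^{-1}\big[\mathrm{rnd}(\mu\cos\phi)+\mathrm j\,\mathrm{rnd}(\mu\sin\phi)\big],\qquad \phi=\mathbf v_{p,i}^\top\mathbf x. \tag{1}$$

The transmitted integer levels reveal $\mathrm{sign}(c_p)Y_{p,i}$, that is, the symbols up to one unknown sign per kernel.

Let $W(\cdot|\phi)$ be the law of (1), on the finite set of values it can take. Then

$$\mathbb E[Y|\phi]=e^{\mathrm j\phi},\qquad \|W(\cdot|\phi)-W(\cdot|\phi')\|_{\rm TV}\le2\mu|\phi-\phi'|. \tag{2}$$

Define $I>0$ as the mutual information, in nats, between $Y$ and a phase $\Phi$ uniform on $[0,2\pi)$. For example, $\mu=1$ gives $I\approx1.28$ nats, or $1.85$ bits.

### B. The smoothed channel

Throughout, $Z$ denotes a standard Gaussian. For $s>0$, let $W_s(y|\phi):=\mathbb E\,W(y|\phi+sZ)$, which is positive, smooth and periodic in $\phi$. Its score and average Fisher information are

$$\psi_s(y,\phi):=\partial_\phi\ln W_s(y|\phi),\qquad F(s):=\mathbb E\sum_yW_s(y|\Phi)\,\psi_s(y,\Phi)^2. \tag{3}$$

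By (2), $W_s$ depends on $\phi$, so $F(s)>0$.

## III. Reconstruction from one broadcast

Suppose that $D\ge\delta d$ for a constant $\delta>0$. The other parameters below are constants fixed in the proofs.

### A. Correlation steps

*Refine* takes an estimate $\hat{\mathbf x}$ and several kernels of a common bandwidth $\sigma$. It forms $\tilde Y_i:=Y_ie^{-\mathrm j\mathbf v_i^\top\hat{\mathbf x}}$ and multiplies each kernel's $\tilde Y_i$ by the sign of that kernel's $\sum_i\mathrm{Re}\,\tilde Y_i$. Pooling the kernels, it returns

$$\hat{\mathbf x}+\sigma^2\,\frac{\sum_i\mathbf v_i\,\mathrm{Im}\,\tilde Y_i}{\sum_i\mathrm{Re}\,\tilde Y_i}. \tag{4}$$

*Select* takes one kernel and a list of points. It returns the point $\mathbf c$ maximizing $|\sum_i\mathrm{Re}(Y_ie^{-\mathrm j\mathbf v_i^\top\mathbf c})|$, with ties broken lexicographically.

### B. Message passing over geometric bandwidths

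Take a reference point $\hat{\mathbf x}$, a radius $\rho$, and $K$ kernels with bandwidths $\Gamma\rho r^{-k}$, $k=0,\dots,K-1$. Keep $\lfloor\delta d\rfloor$ frequencies of each, $n$ in total. For a frequency $\mathbf v_i$ of bandwidth $\sigma$, set $\gamma_i:=\rho/\sigma$, $\mathbf a_i:=\sigma\mathbf v_i/\sqrt d$ and $u_i:=\mathbf v_i^\top\hat{\mathbf x}\bmod2\pi$. Its phase is then

$$\phi_i=u_i+\gamma_i\mathbf a_i^\top\mathbf w \pmod{2\pi},\qquad \mathbf w:=\sqrt d\,(\mathbf x-\hat{\mathbf x})/\rho. \tag{5}$$

Let $\zeta_i/\sqrt d$ be the component of $\mathbf a_i$ along $\hat{\mathbf x}$. To decouple $\mathbf a_i$ from $u_i$, the decoder replaces $\zeta_i$ by $\sqrt{1-\chi^2}\,\zeta_i+\chi Z_i$, with $Z_i$ fresh and $\chi$ small. Let $\mathbf A$ have the resulting vectors $\tilde{\mathbf a}_i$ as rows. Define

$$\tau_0:=1,\qquad \Lambda_t:=\delta\sum_{k=0}^{K-1}\frac{r^{2k}}{\Gamma^2}F\Big(\frac{r^k\tau_t}{\Gamma}\Big),\qquad \tau_{t+1}^2:=\frac1{1+\Lambda_t}. \tag{6}$$

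Starting from $\hat{\mathbf w}^0=\mathbf 0$ and $\mathbf g^{-1}=\mathbf 0$, iterate

$$\begin{aligned}\mathbf m^t&=\mathbf A\hat{\mathbf w}^t-\tau_t^2\mathbf g^{t-1},\\ g_i^t&=\gamma_i\,\psi_{\gamma_i\tau_t}(Y_i,\;u_i+\gamma_im_i^t),\\ \hat{\mathbf w}^{t+1}&=\tau_{t+1}^2(\mathbf A^\top\mathbf g^t+\Lambda_t\hat{\mathbf w}^t).\end{aligned} \tag{7}$$

After $t_*$ iterations, return $\hat{\mathbf x}+\rho\hat{\mathbf w}^{t_*}/\sqrt d$.

### C. The dictionary and the decoder

Algorithm 1 combines these steps, and each step uses kernels not used before. The bandwidths it requests do not depend on the data, so they define a fixed dictionary. That dictionary consists of long geometric runs separated by a few repeated bandwidths.

**Algorithm 1** Reconstruction from a quantized OMKL broadcast

```
Input: frequencies, and symbols up to one sign per kernel.
Initialization: x̂ = Refine(0) with P0 kernels of bandwidth 2; R = R0.
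while at least K0 + K + 1 kernels remain do
    x̂ = Refine(x̂) with K0 kernels of bandwidth R;  ρ = R/Γ.
    Take K kernels of bandwidths R, R/r, ..., R/r^(K-1).
    for each of their 2^K sign patterns and each l = 0, ..., ⌈2/η⌉ do
        Run (7) with reference x̂ + lηρ(1,0,...,0); store the output.
    end for
    x̂ = Select(stored outputs) with one kernel of bandwidth 2ΓR/r^K.
    R = 4ΓR/r^K; clear the stored outputs.
end while
```

## IV. Error analysis

We work under the following conditions.

**(as1)** *The quantizer acts on the gradient of the cost for one sample, and every $c_p$ is nonzero.*

**(as2)** *The resolution $\mu=M/\sqrt D$ is a fixed positive number.*

Under (as1), the gradient of the regularizer, which every node already knows, is added after quantization. This is exactly the scheme of [1] in its first slot, and in every slot if there is no regularizer. For the logistic loss, $c_p$ never vanishes. Condition (as2) is the regime of [3] with bounded relative quantization variance. The classification experiments in [1] have $\mu$ between $0.28$ and $2.3$.

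Write $\mathcal X:=\{\mathbf x:1/2\le\|\mathbf x\|\le2\}$. Constants $C,c>0$ may change between lines and never depend on $d$ or $D$.

**Lemma 1:** *There are $C_1,c>0$, depending only on $\mu$, such that the following hold.*

*(a) If $\|\mathbf x-\hat{\mathbf x}\|\le\sigma$ and $ND\ge C_1^2d$, then Refine with $N$ kernels has error at most $C_1\sigma\sqrt{d/(ND)}$, except with probability $Ne^{-cD}+4e^{-d}$.*

*(b) If one of $N$ given points is within $\sigma$ of $\mathbf x$, then Select with a kernel of bandwidth $\sigma$ has error at most $2\sigma$, except with probability $2Ne^{-cD}$.*

*Proof:* See Appendix A. ■

**Lemma 2:** *Let $1<r<\sqrt{1+2I\delta}$. There is $\Gamma\ge1$ such that, for every $K$, there are $\eta,\chi,\rho_*\in(0,1)$ and $t_*,C,c$ with the following property. If $\|\hat{\mathbf x}\|\ge1/4$, $\rho\le\rho_*$ and $\big|\|\mathbf x-\hat{\mathbf x}\|-\rho\big|\le\eta\rho$, then (7), run with the correct signs, has error at most $2\Gamma^2r^{-K}\rho$ except with probability $Ce^{-cd}$.*

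*Proof:* See Appendix B. ■

The loss $2\Gamma^2$ does not grow with $K$, so long runs amortize it. This gives the main result.

**Theorem 1:** *Fix $\delta>0$ and $1<r_0<\sqrt{1+2I\delta}$. There are bandwidths $\sigma_1,\sigma_2,\dots$ and constants $C,c$, all depending only on $(\mu,\delta,r_0)$, with the following property. For all $d$, $P$, $D\ge\delta d$ and $\mathbf x\in\mathcal X$, Algorithm 1 on the first $P$ kernels uses at most $CPDd$ operations and satisfies*

$$\Pr\big\{\|\hat{\mathbf x}-\mathbf x\|\le Cr_0^{-P}\big\}\ge1-CPe^{-cd}. \tag{8}$$

*Proof:* See Appendix C. ■

For the converses, let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_d/d)$, which lies in $\mathcal X$ with probability tending to one. A decoder receives the frequencies, the symbols $Y_{p,i}$, and up to $bP$ bits of arbitrary side information, for a constant $b$. This covers the signs and the finite-precision norms and losses that accompany the broadcast.

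**Theorem 2:** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that*

$$\Pr\big\{\|\hat{\mathbf x}-\mathbf x\|\le c_\epsilon\,e^{-(1+\epsilon)IDP/d}\big\}\to0 \tag{9}$$

*as $\min(d,D)\to\infty$, uniformly over $P$, the bandwidths, and all decoders.*

*Proof:* See Appendix D. ■

For small $\delta$, Theorem 1 allows $r_0=e^{(1-\epsilon)I\delta}$. With $D\approx\delta d$, the error is then at most $Ce^{-(1-\epsilon)I\delta P}$, which matches the exponent in (9). In this sense, each quantized pair reveals $I$ nats of the sample, at a cost proportional to that of computing the gradients.

For large $D/d$, the two bounds separate. The next result shows that the separation is computational.

**(as3)** *(CLWE.) Let $\mathbf s$ be a uniform unit vector in $\mathbb R^k$, and let $\beta=k^{-C}$ for any constant $C>0$. No non-uniform polynomial-time algorithm has non-vanishing advantage in distinguishing independent samples $(\mathbf a,\;k\,\mathbf a^\top\mathbf s+\beta Z\bmod2\pi)$, with $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf I_k)$, from samples whose second entry is independent and uniform.*

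By [11], (as3) follows from the worst-case hardness, for non-uniform quantum algorithms, of approximating lattice problems within polynomial factors. See [12] for a reduction from LWE. As is usual for CLWE, algorithms operate on real numbers.

**Theorem 3:** *Fix $P$.*

*(a) If $D\ge C_1^2d$, the geometric dictionary $\sigma_p=2(C_1^2d/D)^{(p-1)/2}$ admits an $O(PDd)$-time decoder with error at most $2(C_1^2d/D)^{P/2}$, with probability tending to one as $d\to\infty$.*

*(b) Assume (as3) and $\mu\notin\mathbb Z$. Let $d\le D\le d^{C}$, and let the bandwidths be arbitrary in $[d^{-C},d^C]$. For every $\epsilon>0$ and every polynomial-time decoder,*

$$\Pr\big\{\|\hat{\mathbf x}-\mathbf x\|\le d^{-\epsilon}(d/D)^{P/2}\big\}\to0. \tag{10}$$

*Proof:* See Appendix E. ■

**Remark 1:** Consider a budget of $d^2$ frequencies. If they all belong to one kernel, (10) limits the polynomial-time error to $d^{-1/2-\epsilon}$. Exhaustive search with a suitable bandwidth reaches any inverse polynomial error, by Lemma 1(b) applied to a net of $\mathcal X$. If the same budget is spread over $\Theta(d)$ kernels, Theorem 1 gives error $e^{-(1-\epsilon)Id}$ efficiently.

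**Remark 2:** Theorem 1 also holds for the one-bit quantizer of [7], written as $Y=\mathrm{sign}\cos(\mathbf v^\top\mathbf x+u)$ with a known uniform dither $u$. In Lemma 1, replace $Y$ by $\frac\pi2Ye^{-\mathrm ju}$, whose mean given $\mathbf v$ is $e^{\mathrm j\mathbf v^\top\mathbf x}$. In Lemma 2, add the dither to $u_i$ and take $\chi=0$, so that Step 4 of the proof is unnecessary. Here $I=\ln2$. Hence $n$ non-adaptive bits give error $C2^{-(1-\epsilon)n/d}$ in time $O(nd)$, and by a volume argument no $n$-bit code has an exponent better than $n/d$. This guarantee holds for each signal with high probability, whereas that of [7] is uniform over signals.

## V. Conclusion

With a suitable dictionary, the quantized OMKL broadcast is an efficiently decodable code for the raw sample, at a rate approaching the mutual information of the quantizer. With few kernels and under CLWE, each kernel improves the efficiently attainable precision by only about $\sqrt{D/d}$. The results are theoretical, and the constants in Theorem 1 are not optimized and may be large. Two questions remain open: (i) the exact polynomial-time gain per kernel at a fixed ratio $D/d$; and (ii) the corresponding exponents for mini-batch gradients.

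## Appendix A
## Proof of Lemma 1

(a) Let $\mathbf e:=\mathbf x-\hat{\mathbf x}$ and $\kappa:=\exp(-\|\mathbf e\|^2/2\sigma^2)\ge0.6$. By (2) and Gaussian integration by parts,

$$\mathbb E\,\mathrm{Re}\,\tilde Y_i=\kappa,\qquad \mathbb E[\sigma^2\mathbf v_i\,\mathrm{Im}\,\tilde Y_i]=\kappa\mathbf e .$$

The symbols are bounded, so Hoeffding's inequality shows that all $N$ signs are corrected except with probability $Ne^{-cD}$.

Let $\hat\kappa$ and $\mathbf S$ be the averages of these two quantities over the $ND$ frequencies. The vectors $\sigma\mathbf v_i\mathrm{Im}\,\tilde Y_i$ are sub-Gaussian with a constant depending only on $\mu$. Hoeffding's inequality and a $1/2$-net of the sphere give

$$|\hat\kappa-\kappa|\le C\sqrt{d/(ND)},\qquad\|\mathbf S-\kappa\mathbf e\|\le C\sigma\sqrt{d/(ND)}$$

except with probability $4e^{-d}$. For large $C_1$ we have $\hat\kappa\ge1/2$. The claim follows from $\mathbf S/\hat\kappa-\mathbf e=[\mathbf S-\kappa\mathbf e+(\kappa-\hat\kappa)\mathbf e]/\hat\kappa$.

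(b) Except with probability $2Ne^{-cD}$, the statistic of every listed $\mathbf c$, divided by $D$, is within $0.1$ of $\exp(-\|\mathbf x-\mathbf c\|^2/2\sigma^2)$. For the selected point, this exponential is at least $e^{-1/2}-0.2>e^{-2}$. ■

## Appendix B
## Proof of Lemma 2

We need two intermediate lemmas. The first is a form of de Bruijn's identity.

**Lemma 3:** *The function $h(s):=-\mathbb E\sum_yW_s(y|\Phi)\ln W_s(y|\Phi)$ is increasing, and $h(\infty)-h(0^+)=I$. For $r>1$,*

$$s^2F(s)\ge\frac{2\,[h(rs)-h(s)]}{r^2-1}. \tag{11}$$

*Proof:* By dominated convergence, $h(0^+)=H(Y|\Phi)$ and $h(\infty)=H(Y)$. Since $\partial_sW_s=s\,\partial_\phi^2W_s$, integration by parts on the circle gives $h'(s)=sF(s)$.

For $s'>s$, the pair $(\partial_\phi W_{s'},W_{s'})$ is an average of translates of $(\partial_\phi W_s,W_s)$. Convexity of $(a,b)\mapsto a^2/b$ therefore gives $F(s')\le F(s)$. Hence $h(rs)-h(s)\le F(s)\int_s^{rs}t\,dt$, which is (11). ■

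The second is the state evolution theorem of [17], in the form of [18, Theorem 1 and Corollary 2], rescaled to entries of variance $1/d$.

**Lemma 4 ([18]):** *Let $\mathbf A\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, with $n/d$ tending to a positive limit. Let $f_t:\mathbb R^d\to\mathbb R^d$ and $G_t:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz, uniformly in $d$. Suppose that $d^{-1}\mathbb E\langle f_t(\mathbf Z),f_{t'}(\mathbf Z')\rangle$ and $d^{-1}\mathbb E\langle G_t(\mathbf Z),G_{t'}(\mathbf Z')\rangle$ converge whenever $(\mathbf Z,\mathbf Z')$ has i.i.d. centered Gaussian coordinate pairs. For standard Gaussian $\mathbf Z$ and $\nu_0:=0$, define*

$$\bar\tau_t^2:=\lim d^{-1}\mathbb E\|f_t(\nu_t\mathbf Z)\|^2,\qquad\nu_{t+1}^2:=\lim d^{-1}\mathbb E\|G_t(\bar\tau_t\mathbf Z)\|^2,$$

*and assume that these are positive. Suppose that $d^{-1}\mathbb E\,\mathrm{div}f_t(\nu_t\mathbf Z)\to\alpha_t$ and $d^{-1}\mathbb E\,\mathrm{div}\,G_t(\bar\tau_t\mathbf Z)\to\beta_t$. Then the iteration*

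$$\mathbf s^t=\mathbf Af_t(\mathbf b^t)-\alpha_tG_{t-1}(\mathbf s^{t-1}),\qquad\mathbf b^{t+1}=\mathbf A^\top G_t(\mathbf s^t)-\beta_tf_t(\mathbf b^t),$$

*with $\mathbf b^0=\mathbf 0$ and $G_{-1}=0$, satisfies $\|f_t(\mathbf b^t)\|^2/d\to\bar\tau_t^2$ in probability for each $t$.*

We now prove Lemma 2 in four steps.

*Step 1: the scalar recursion.* Since $(r^2-1)/(2\delta)<I$, Lemma 3 provides $\Gamma\ge1$, independent of $K$, with

$$h(\Gamma)-h(1/\Gamma)\ge(r^2-1)/(2\delta).$$

Let $\tau_*:=\Gamma^2r^{-K}$. If $\tau_*\le\tau_t\le1$, then (11) telescopes in (6):

$$\tau_t^2\Lambda_t\ge\frac{2\delta}{r^2-1}\Big[h\Big(\frac{r^K\tau_t}\Gamma\Big)-h\Big(\frac{\tau_t}\Gamma\Big)\Big]\ge1 .$$

Thus $\tau_{t+1}^{-2}\ge\tau_t^{-2}+1$ in this range. It follows that $\tau_{t_*}<\tau_*$ for some finite $t_*$.

*Step 2: an ideal model.* Suppose for now that the $u_i$ are i.i.d. uniform and independent of $\mathbf A$, and that (5) holds with $\tilde{\mathbf a}_i$ in place of $\mathbf a_i$. The pairs $\omega_i:=(\phi_i,Y_i)$ are then i.i.d. and independent of $\mathbf A$, and their law does not depend on $\mathbf w$.

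Put $\boldsymbol\Delta^t:=\hat{\mathbf w}^t-\mathbf w$ and $\mathbf s^t:=\mathbf m^t-\mathbf A\mathbf w$. Then $\boldsymbol\Delta^0=-\mathbf w$, and (7) becomes

$$\begin{aligned}\mathbf s^t&=\mathbf A\boldsymbol\Delta^t-\tau_t^2\mathbf g^{t-1},& g_i^t&=\gamma_i\psi_{\gamma_i\tau_t}(Y_i,\phi_i+\gamma_is_i^t),\\ \mathbf b^{t+1}&=\mathbf A^\top\mathbf g^t+\Lambda_t\boldsymbol\Delta^t,&\boldsymbol\Delta^{t+1}&=\tau_{t+1}^2(\mathbf b^{t+1}-\mathbf w).\end{aligned} \tag{12}$$

Assume $\|\mathbf w\|^2=d$ and condition on $\boldsymbol\omega$. Apply Lemma 4 with $f_t(\mathbf b)=\tau_t^2(\mathbf b-\mathbf w)$ and with $G_t$ the map $\mathbf s^t\mapsto\mathbf g^t$. Each $\psi_s$ is bounded and Lipschitz, so the required limits exist almost surely by the law of large numbers.

We check by induction that $\bar\tau_t=\tau_t$, which holds at $t=0$. The phase $\phi':=\phi_i+\gamma_i\tau_tZ$ is uniform modulo $2\pi$ and independent of $Z$. Given $\phi'$, the symbol $Y_i$ therefore has law $W_{\gamma_i\tau_t}(\cdot|\phi')$. The score identities

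$$\mathbb E\psi_s^2=-\mathbb E\,\partial_\phi\psi_s=F(s)$$

yield $\nu_{t+1}^2=\Lambda_t$ and $\beta_t=-\Lambda_t$. Also $\alpha_t=\tau_t^2$, and $\bar\tau_{t+1}^2=\tau_{t+1}^4(\Lambda_t+1)=\tau_{t+1}^2$. So (12) is the iteration of Lemma 4.

Consequently, for large $d$, the set

$$\mathcal G:=\big\{(\mathbf A,\boldsymbol\omega):\ \|\mathbf A\|_{\rm op}\le2+\sqrt{K\delta},\ \ \|\boldsymbol\Delta^{t_*}\|\le\tau_*\sqrt d\big\}$$

has probability at least $3/4$. By rotation invariance, this is uniform over $\mathbf w$ of norm $\sqrt d$.

*Step 3: robustness and concentration.* Through (12), $\boldsymbol\Delta^{t_*}$ is a function of $(\mathbf A,\boldsymbol\omega,\mathbf w)$. On $\mathcal G$, all iterates up to time $t_*$ have norm $O(\sqrt d)$. Starting from a point of $\mathcal G$, and for $\eta<1$, change

- $\mathbf A$ by at most $\eta$ in operator norm,
- $\mathbf w$ by at most $\eta\sqrt d$ in norm, and
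- at most $3\eta n$ of the $\omega_i$, arbitrarily.

Since the scores are bounded and Lipschitz, the change in $\mathbf g^t$ is at most $C$ times the change in $\mathbf s^t$, plus $C\sqrt{\eta d}$. By induction, $\boldsymbol\Delta^{t_*}$ changes by at most $C\sqrt{\eta d}$, with $C$ independent of $\eta$. Fix $\eta$ so that $C\sqrt\eta\le\tau_*$.

By hypothesis, the actual $\mathbf w$ is within $\eta\sqrt d$ of $\sqrt d\,\mathbf w/\|\mathbf w\|$. Define $\mathcal G$ using the latter vector. Let $\Omega$ consist of those $\boldsymbol\omega'$ whose section $\{\mathbf A':(\mathbf A',\boldsymbol\omega')\in\mathcal G\}$ has probability at least $1/2$. Then $\Pr(\Omega)\ge1/2$.

We now use the blowing-up property of product and Gaussian measures [19]. Except with probability $Ce^{-cd}$, $\boldsymbol\omega$ differs in at most $\eta n$ entries from some $\boldsymbol\omega'\in\Omega$. Given $\boldsymbol\omega$, the matrix $\mathbf A$ is within Frobenius distance $\eta$ of the section of $\boldsymbol\omega'$, except with probability $e^{-\eta^2d/2}$.

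Hence, except with probability $Ce^{-cd}$, we have $\|\boldsymbol\Delta^{t_*}\|\le2\tau_*\sqrt d$. This remains true if a further $2\eta n$ pairs $(u_i,Y_i)$ are altered arbitrarily.

*Step 4: the actual model.* The $\tilde{\mathbf a}_i$ are exactly i.i.d. $\mathcal N(\mathbf 0,\mathbf I_d/d)$. Given $\tilde{\mathbf a}_i$, the variable $\zeta_i$ is Gaussian with variance $\chi^2$. So $u_i=\|\hat{\mathbf x}\|\zeta_i/\sigma\bmod2\pi$ is conditionally a wrapped Gaussian, with standard deviation parameter at least $\chi/(4\Gamma\rho_*)$. Moreover, $\|\mathbf w\|\le2\sqrt d$ gives

$$\mathbb E|\gamma_i(\mathbf a_i-\tilde{\mathbf a}_i)^\top\mathbf w|\le3r^K\chi .$$

Choose $\chi$ with $6\mu r^K\chi\le\eta/2$. Then choose $\rho_*$ so that the wrapped Gaussian is within $\eta/2$ of uniform in total variation.

By (2), the actual and ideal models can be coupled, independently over $i$, so that the $\tilde{\mathbf a}_i$ agree and each pair $(u_i,Y_i)$ differs with probability at most $\eta$. At most $2\eta n$ pairs differ, except with probability $e^{-2\eta^2n}$. Step 3 now bounds the error of the output by $2\tau_*\rho$. Small $d$ is absorbed in $C$. ■

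## Appendix C
## Proof of Theorem 1

The output of Algorithm 1 is unchanged when the symbols of any kernel are negated. We may therefore take all signs positive, however they depend on the data and the frequencies. Each step uses new kernels, so Lemmas 1 and 2 apply conditionally on the earlier steps.

Fix $r$ between $r_0$ and $\sqrt{1+2I\delta}$, take $\Gamma$ from Lemma 2, and set $K_0:=\lceil C_1^2\Gamma^2/\delta\rceil$. Since $r>r_0$, we can choose $K$ with

$$4\Gamma r^{-K}\le r_0^{-(K+K_0+1)}. \tag{13}$$

Take the remaining constants from Lemma 2. Set $R_0:=\min(\rho_*,1/8)$ and $P_0:=\lceil4C_1^2/(\delta R_0^2)\rceil$. By Lemma 1(a), the initialization has error at most $R_0$.

Suppose that a pass of the loop starts with error at most $R\le R_0$. Refine reduces the error to at most $\rho=R/\Gamma$. As $l$ increases, the distance from the reference point to $\mathbf x$ starts at most $\rho$, ends at least $\rho$, and moves by at most $\eta\rho$ per step. Some reference point therefore satisfies the distance condition of Lemma 2, and its norm is at least $1/2-2\rho\ge1/4$.

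By Lemma 2, the stored outputs include a point within $2\Gamma r^{-K}R$ of $\mathbf x$. By Lemma 1(b), the pass ends with error at most $4\Gamma r^{-K}R$.

Each pass fails with probability at most $Ce^{-cd}$. It costs $O(Dd)$ operations, counting evaluations of the finitely many fixed functions $\psi_s$ at unit cost. There are $\lfloor(P-P_0)/(K+K_0+1)\rfloor$ passes, so (13) gives (8). If $P<P_0$, return $\mathbf 0$ and enlarge $C$. ■

## Appendix D
## Proof of Theorem 2

Let $n:=DP$ and $\bar W:=\mathbb E\,W(\cdot|\Phi)$. The function $\mathrm{KL}(W(\cdot|\phi)\|\bar W)$ is nonnegative and has average $I$ over the circle. Choose $\gamma_*$ so that every wrapped Gaussian with standard deviation parameter at least $\gamma_*$ has density at most $(1+\epsilon/3)/(2\pi)$.

Call a kernel narrow if $\sigma_p\le1/(2\gamma_*)$, and wide otherwise. For $\mathbf x\in\mathcal X$ and a narrow kernel,

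$$\mathbb E_{\mathbf v}\,\mathrm{KL}\big(W(\cdot|\mathbf v^\top\mathbf x)\,\|\,\bar W\big)\le(1+\epsilon/3)I. \tag{14}$$

For wide kernels, use $W':=e^{-I/2}W+(1-e^{-I/2})\bar W$. The function $\mathrm{KL}(W(\cdot|\phi)\|W'(\cdot|\phi'))$ is continuous on the torus and is at most $I/2$ on the diagonal. If $\|\mathbf x-\bar{\mathbf x}\|\le\xi$, then $\mathbf v^\top(\mathbf x-\bar{\mathbf x})$ has standard deviation at most $2\gamma_*\xi$. So, for a small constant $\xi\le1$,

$$\mathbb E_{\mathbf v}\,\mathrm{KL}\big(W(\cdot|\mathbf v^\top\mathbf x)\,\|\,W'(\cdot|\mathbf v^\top\bar{\mathbf x})\big)\le I. \tag{15}$$

Take a $\xi$-net of $\mathcal X$ with at most $(5/\xi)^d$ points. Define a reference law $Q$ for the symbols, given the frequencies, as follows. Draw $\bar{\mathbf x}$ uniformly from the net. Then draw the symbols independently, from $\bar W$ for narrow kernels and from $W'(\cdot|\mathbf v^\top\bar{\mathbf x})$ for wide ones.

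Fix $\mathbf x\in\mathcal X$, and keep only its nearest net point in the mixture $Q$. The log-likelihood ratio of the true law to $Q$ is then at most $d\ln(5/\xi)$ plus a sum of $n$ independent terms. Their means are bounded by (14) and (15). Their second moments are bounded, because $\bar W$ and $W'$ are bounded below and $p\ln^2p$ is bounded on $[0,1]$. By Chebyshev's inequality, except with probability $O(1/n)$, the log-likelihood ratio is at most

$$T:=d\ln(5/\xi)+(1+2\epsilon/3)In.$$

Under $Q$, and for a fixed value of the side information, $\hat{\mathbf x}$ is independent of $\mathbf x$. A ball of radius $\rho$ has prior mass at most $(\sqrt e\,\rho)^d$. Therefore

$$\Pr\{\|\hat{\mathbf x}-\mathbf x\|\le\rho\}\le\Pr\{\mathbf x\notin\mathcal X\}+O(1/n)+2^{bP}e^T(\sqrt e\,\rho)^d .$$

Take $\rho=\frac{\xi}{5e}e^{-(1+\epsilon)In/d}$. The last term equals $(2^be^{-\epsilon ID/3})^Pe^{-d/2}$, which is at most $e^{-d/2}$ for large $D$. ■

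## Appendix E
## Proof of Theorem 3

For (a), start from $\hat{\mathbf x}=\mathbf 0$ and apply Lemma 1(a) to the kernels one at a time.

For (b), the side information can be guessed with constant probability $2^{-bP}$, so we discard it. Set

$$\alpha:=\min\{\epsilon/(3P),1\},\qquad q:=d^{-\alpha}\sqrt{d/D},\qquad\rho_\ell:=(qd^{-\alpha})^\ell .$$

The interval $(d^{-\alpha},\infty)$, indexed by $\ell=0$, and the intervals $(\rho_\ell d^{-\alpha},\rho_\ell/q]$ for $\ell=1,\dots,P$ are disjoint. One of them contains no bandwidth. Let $\rho:=\rho_\ell$ for that interval.

Every kernel is then *fine*, with $\sigma\le\rho d^{-\alpha}$, or *coarse*, with $\sigma>\rho/q$. Coarse kernels occur only if $\ell\ge1$, and then $\rho\le q$. Since $\rho\ge d^{-2\epsilon/3}(d/D)^{P/2}$, it suffices to rule out an error of at most $\rho/9$.

We first show that the coarse kernels leave a Gaussian uncertainty of size about $\rho$.

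**Lemma 5:** *One can sample in polynomial time the coarse frequencies and symbols, a vector $\mathbf x_1$, and a subspace $E$ of dimension at least $d/2$, with the following property. If $\mathbf e_1\sim\mathcal N(\mathbf 0,\frac{\rho^2}{2d}\boldsymbol\Pi_E)$ is drawn afresh, where $\boldsymbol\Pi_E$ projects onto $E$, then the joint law of $\mathbf x_1+\mathbf e_1$ and the coarse data is within $o(1)$ in total variation of the true joint law.*

*Proof:* If there are no coarse kernels, take $E=\mathbb R^d$ and split the prior into two independent Gaussians. Otherwise, sample $\mathbf x=\mathbf x_0+\mathbf e$ with independent

$$\mathbf x_0\sim\mathcal N\big(\mathbf 0,(1-\rho^2)\mathbf I_d/d\big),\qquad\mathbf e\sim\mathcal N(\mathbf 0,\rho^2\mathbf I_d/d).$$

Let $L:=\ln d$. With probability $1-o(1)$, we have $\|\mathbf x_0\|\ge1/2$, and every coarse frequency satisfies $\|\mathbf v\|^2\le2d/\sigma^2$ and $|\mathbf v^\top\mathbf e|\le L\rho/\sigma$.

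We generate each $\mathrm{rnd}(t)$, where $t=\mu\sin(\mathbf v^\top\mathbf x)$, while reading little about $\mathbf e$. Cosines are treated in the same way. Let $t_0:=\mu\sin(\mathbf v^\top\mathbf x_0)$ and $\nu:=\mu L\rho/\sigma$, so that $|t-t_0|\le\nu$. Let $n_0$ be the integer nearest to $t_0$, and put $a:=|t_0-n_0|$.

1. If $a\le2\nu$, draw the rounding variable $U$. If $\lfloor t'+U\rfloor$ is constant over $|t'-t_0|\le\nu$, output that value. Otherwise, which has probability at most $2\nu$, read $\mathbf v^\top\mathbf e$ exactly and output $\lfloor t+U\rfloor$.

2. If $a>2\nu$, let $\varsigma:=\mathrm{sign}(t_0-n_0)$. With probability $1-2a$, output $n_0$. Otherwise read $\mathbf v^\top\mathbf e+sZ$ with $s:=a/L^2$, and form $\tilde t:=\mu e^{s^2/2}\sin(\mathbf v^\top\mathbf x+sZ)$. Output $n_0+\varsigma$ with probability $\varsigma(\tilde t-n_0)/(2a)$, clipped to $[0,1]$, and $n_0$ otherwise.

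Rule 1 is exact on the event above. In rule 2, $\mathbb E_Z\tilde t=t$, and $\varsigma(t-n_0)\in[a/2,3a/2]$ is the probability that $\mathrm{rnd}(t)=n_0+\varsigma$. So rule 2 is exact apart from the clipping. Clipping requires $|\tilde t-t|>a/2$, and hence $|Z|\ge cL^2$. Its total effect is at most $CDe^{-cL^4}=o(1)$.

Next we count the reads. Given $\mathbf x_0$ with $\|\mathbf x_0\|\ge1/2$, the phase $\mathbf v^\top\mathbf x_0\bmod2\pi$ has density at most $C\max(1,\sigma)$. Since $\mu\notin\mathbb Z$, the functions $\mu\sin$ and $\mu\cos$ cross the integers with nonzero slope. Together with $\sigma>\rho/q$ and $\rho\le q$, this gives

$$\Pr\{a\le u\}\le Cu\max(1,\sigma),\qquad\frac{\max(1,\sigma)}{\sigma^2}\le\frac{q^2}{\rho^2}. \tag{16}$$

The expected number of exact reads is therefore at most $CDL^2q^2=CL^2d^{1-2\alpha}=o(d)$.

Let $\mathbf H:=\sum\mathbf v\mathbf v^\top/s^2$, summed over the noisy reads. Its trace is at most $\sum2d/(\sigma^2s^2)$. A dyadic decomposition in (16) gives $\mathbb E[a^{-1}\mathbf 1\{a>2\nu\}]\le CL\max(1,\sigma)$, because $1/\nu$ is polynomially bounded. A noisy read occurs with probability $2a$, so the expectation of the trace bound is at most

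$$CDdL^5q^2/\rho^2=o(d^2/\rho^2).$$

By Markov's inequality, with probability $1-o(1)$ there are $o(d)$ exact reads and $\mathrm{tr}\,\mathbf H=o(d^2/\rho^2)$.

Which reads are made does not depend on $\mathbf e$, and the symbols depend on $\mathbf e$ only through the reads. Condition on $\mathbf x_0$, the frequencies, the reads and the symbols. Then $\mathbf e$ is Gaussian on an affine subspace of codimension $o(d)$, with precision equal to the compression of $(d/\rho^2)\mathbf I_d+\mathbf H$ to the directions of that subspace.

Only $o(d)$ eigenvalues of the compressed $\mathbf H$ exceed $d/\rho^2$. Let $E$ be spanned by the other eigenvectors. The conditional covariance of $\mathbf x$ dominates $\frac{\rho^2}{2d}\boldsymbol\Pi_E$. Draw $\mathbf x_1$ from the Gaussian with the conditional mean of $\mathbf x$ and the remaining covariance. On the exceptional events, choose $\mathbf x_1$ and $E$ arbitrarily. ■

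We now embed a CLWE instance of dimension $k:=\lfloor d^{\alpha/3}\rfloor$, with samples $(\mathbf a,z)$, in the fine kernels. Run Lemma 5 and draw $R$ with the law of $\|\mathbf e_1\|$. With probability $1-o(1)$, $R\in[\rho/3,\rho]$. Draw a uniformly random isometry $\mathbf O:\mathbb R^k\to E$. The vector $\mathbf x:=\mathbf x_1+R\,\mathbf O\mathbf s$ then has the law required by Lemma 5, although the reduction does not know $\mathbf s$.

For a fine bandwidth $\sigma$, let $t:=R/(k\sigma)$ and $m:=\lceil t\rceil$. For large $d$ we have $t\ge d^\alpha/(3k)\ge k$, and $m$ is polynomially bounded. Accept a sample with probability $\exp(-\frac12\|\mathbf a\|^2(m^2/t^2-1))$. The acceptance rate is $(t/m)^k\ge1/e$, and an accepted $\mathbf a$ has law $\mathcal N(\mathbf 0,(t/m)^2\mathbf I_k)$. Set

$$\mathbf v:=\frac{mk}R\,\mathbf O\mathbf a+\mathbf v_\perp,\qquad\mathbf v_\perp\sim\mathcal N\big(\mathbf 0,\sigma^{-2}(\mathbf I_d-\mathbf O\mathbf O^\top)\big),$$

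and draw the symbol from $W(\cdot\,|\,\mathbf v^\top\mathbf x_1+mz)$. Given $\mathbf O$, $R$ and $\mathbf s$, the frequency $\mathbf v$ has law exactly $\mathcal N(\mathbf 0,\sigma^{-2}\mathbf I_d)$.

Run the decoder on all the simulated data. Declare "CLWE" if

$$\hat{\mathbf x}\ne\mathbf x_1\quad\text{and}\quad\|\mathbf O^\top(\hat{\mathbf x}-\mathbf x_1)\|\ge\tfrac12\|\hat{\mathbf x}-\mathbf x_1\|. \tag{17}$$

For CLWE samples, the simulated phase is $\mathbf v^\top\mathbf x+m\beta Z$ modulo $2\pi$, because $m$ is an integer. By (2), a small enough inverse polynomial $\beta$ makes the whole simulation accurate to $o(1)$ in total variation. If $\|\hat{\mathbf x}-\mathbf x\|\le\rho/9\le R/3$, then $\|\mathbf O^\top(\hat{\mathbf x}-\mathbf x_1)\|\ge2R/3$ and $\|\hat{\mathbf x}-\mathbf x_1\|\le4R/3$. So (17) holds.

For uniform samples, the fine phases are uniform and independent of everything else. Hence $\hat{\mathbf x}-\mathbf x_1$ is independent of $\mathbf O$ given $E$. By Markov's inequality, (17) has probability at most $4k/\dim E=o(1)$.

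The reduction runs in time polynomial in $k$. A decoder that reaches error $\rho/9$ with non-vanishing probability would therefore contradict (as3). ■
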